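\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pxor}{\mathbin{\bar\oplus}}
\DeclareMathOperator{\rank}{rank}

\title{Lower Delivery Rates for Decentralized Coded Caching with Distinct Cache Capacities and More Users than Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server with $N$ large files is connected by a shared link to $K>N$ users with cache capacities $M_1\le\dots\le M_K$. The caches are filled independently, before the number of users or their demands are known. For the usual random uncoded placement, the minimum delivery rate is determined for every demand. Its worst-case value is $\sum_{i=1}^N\prod_{j=1}^i(1-M_j/N)$, which is strictly below the rate of Amiri, Yang and G\"und\"uz whenever $K\ge N+3$ and all capacities lie in $(0,N)$. A coded placement that uses $M_1,\dots,M_N$ as design constants is shown to achieve a still smaller rate, independent of $K$, whenever $M_1<M_i<N$ for some $i\le N$. Two further schemes, each with one design constant, are given for small caches. With $\sigma=M_1+\dots+M_N$, the first attains the cut-set bound $N-\sigma$ if $\sigma+(K-N)M_{N-1}\le1$. When $M_N=\dots=M_K$, this condition is necessary even for centralized nonlinear schemes. The second achieves $N-\sigma/(1+M_N)$ for every $K$ when $0<M_N<N$.
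\end{abstract}

\section{Introduction}\label{Intro}
Storage at user terminals lets a network move traffic from busy hours to idle ones. In the \textit{placement phase}, the caches are filled while the requests are still unknown. In the \textit{delivery phase}, one broadcast must allow each user to reconstruct the file it asks for. The length of this broadcast, measured in files, is the \textit{delivery rate}.

Maddah-Ali and Niesen showed that coding greatly reduces the delivery rate, both for \textit{centralized} placement \cite{MN1} and for \textit{decentralized} placement \cite{MN2}, in which users fill their caches independently. For equal capacities and uncoded placement, Yu, Maddah-Ali and Avestimehr found the optimal rate by removing the redundancy caused by repeated requests \cite{YMA}. Their delivery has been applied to subfiles whose lengths differ because of file popularity or size \cite{WTP,DengDong}. Coded placement gives further gains for equal capacities, in centralized systems \cite{CFL,TianChen}, in decentralized ones \cite{WeiUlukus}, and when only the number of active users is known \cite{Tuninetti}.

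Decentralized caching with distinct capacities was introduced in \cite{Wang}, where subfiles are zero-padded before they are added. The cached fractions were optimized in \cite{WangCui}. For more users than files, Amiri, Yang and G\"und\"uz \cite{AYG,AYGj} obtained the best closed-form rate that we know of, by delivering more efficiently the bits cached by at most one user. They left the bits cached by several users as an open direction. In centralized systems, Cao \textit{et al.} \cite{Cao} and Ibrahim, Zewail and Yener \cite{IZY} showed that distinct capacities make coded placement useful, because a user with a large cache can decode its cache from signals meant for users with smaller ones. Their schemes cover two users, or more files than users with either three users or a small total memory.

We improve the rate of \cite[Theorem 1]{AYG} in the following ways, always for $K>N$ and file size tending to infinity.
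\begin{itemize}
\item For the placement of \cite{AYG}, we find the exact minimum rate for every demand (Theorem \ref{ThmUncoded}). This settles the open direction above.
\item If the $N$ smallest capacities are known at placement, we go below that minimum with a coded placement (Theorem \ref{ThmMain}). The gain is strict whenever $M_1<M_i<N$ for some $i\le N$.
\item For small caches, we give a region in which a decentralized scheme is optimal among all schemes (Theorem \ref{ThmSmall}). We also give a scheme whose saving is within a factor $1+M_N$ of the largest possible for every $K$ (Theorem \ref{ThmDual}). Each uses one design constant.
\end{itemize}
We do not determine the optimal rate under coded placement for general capacities.

Section \ref{Model} describes the model. Section \ref{Results} contains the schemes and the proofs. Section \ref{Comparison} compares the rates with those of \cite{AYG}, and Section \ref{Conc} concludes.

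\textit{Notations:} We write $[1:K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The sets $S\cup\{k\}$ and $S\setminus\{k\}$ are written $S+k$ and $S-k$. Bitwise XOR is $\oplus$, and $\pxor$ is XOR after zeros have been appended to the shorter arguments. For $x\in[0,1]^m$, let
\begin{equation}
\Phi(x)=\sum_{i=1}^m\prod_{j=1}^i(1-x_j).
\end{equation}
This function is nonincreasing in each entry. Deleting entry $i$ of $x$ gives the vector $x_{-i}$.

\section{System Model}\label{Model}
The server holds $N\ge2$ independent files $W_1,\dots,W_N$, each uniform on $\mathbb F_2^F$. There are $K>N$ users. User $k$ has a cache $Z_k$ of at most $M_kF$ bits and requests file $d_k$. We set $\mu=(M_1,\dots,M_K)$, where $0\le M_1\le\dots\le M_K\le N$, and
\[
q_k=M_k/N,\qquad \sigma=M_1+\dots+M_N.
\]

A placement is \textit{decentralized} if every user applies the same randomized rule to the library and to its own capacity, using independent randomness. The rule may not use $K$, the identities of the users, or the demands. It may contain design constants common to all users, and we state these for each scheme. As in \cite{MN2,AYG}, all random choices, but not the cached data, are common knowledge during delivery.

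A rate $R$ is achievable for a demand if a broadcast $X$ of $RF+o(F)$ bits lets all users decode with error probability tending to zero as $F\to\infty$, with $N$, $K$ and $\mu$ fixed. It is \textit{achievable} if this holds for all demands. We denote by $R^*(\mu)$ the infimum of the achievable rates over all schemes, including centralized and nonlinear ones. Letting users $1,\dots,N$ request different files gives the cut-set bound
\begin{equation}\label{cutset}
R^*(\mu)\ge N-\sigma.
\end{equation}

A scheme may exceed a cache capacity by $o(F)$ bits, since the server can broadcast the excess instead. In the achievability proofs, we number the files in the order in which they first occur in $d_1,\dots,d_K$, with unrequested files last. Then
\begin{equation}\label{order}
d_k\le\min\{k,N\}\quad\text{for all }k.
\end{equation}
The set of users requesting $W_n$ is denoted by $G_n$.

\section{Decentralized Coded Caching}\label{Results}
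In the main scheme, a user selects more bits than it can store and keeps only parities of them. The broadcast supplies the missing equations at no extra cost.

\begin{exmp}
Let $N=2$ and $\mu=(1/2,1,1)$, and call the files $A$ and $B$. User 1 selects each bit with probability $1/4$ and stores its selection. Users 2 and 3 select each bit with probability $3/4$, and each stores $F$ random parities of its selection. Let $A_T$ and $B_T$ consist of the bits selected by exactly the users in $T$. In units of $F/64$, their lengths are approximately
\[
\begin{array}{c|cccccccc}
T&\emptyset&1&2&3&12&13&23&123\\\hline
\text{length}&3&1&9&9&3&3&27&9
\end{array}
\]
For the demand $(A,B,B)$, the server sends
\begin{gather*}
A_\emptyset,\quad A_2\pxor B_1,\quad A_3\pxor B_1,\quad A_{23}\pxor B_{13}\pxor B_{12},\\
B_\emptyset,\quad B_2\oplus B_3,
\end{gather*}
which amounts to $60$ units. User 2 has selected $96$ units and stored $64$ units of parities. The last $8$ units of $A_2$ and the last $24$ units of $A_{23}$ appear uncoded in the broadcast, so user 2 can solve for its whole selection. The same holds for user 3. Each user then cancels its selected bits and decodes.

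The rate is $15/16$, and Theorem \ref{ThmMain} shows that it suffices for every demand. The rate of \cite{AYG} for this system is $9/8$. \qed
\end{exmp}

\subsection{Placement Phase}
From $M_1,\dots,M_N$, define \textit{levels} $p_1\le\dots\le p_N$ by $p_1=M_1/N$ and
\begin{equation}\label{levels}
p_{i+1}=\min\left\{1,\;p_i+\frac{M_{i+1}-M_i}{N-\sum_{j=0}^{i-1}P_j}\right\},
\end{equation}
where $P_0=1$ and $P_j=\prod_{l=1}^j(1-p_l)$. The denominator in \eqref{levels} lies in $[1,N-1]$.

User $k$ finds the largest $i\le N$ such that its capacity is at least $M_i$, and sets $a_k=p_i$. It selects each bit of the library independently with probability $a_k$. Let $V_k$ be the vector of selected bits. The user stores $H_kV_k$, where $H_k$ is a uniformly random binary matrix with $\lfloor M_kF\rfloor$ rows.

This is Slepian--Wolf binning \cite{SW} of the selection, with the future broadcast as side information. Caches that are decoded with the help of the broadcast appear in the centralized schemes of \cite{TianChen,Cao,IZY}.

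\subsection{Delivery Phase}
We describe the delivery for arbitrary selection probabilities $a_k$ and arbitrary levels $p=(p_1,\dots,p_N)$ satisfying
\begin{equation}\label{admissible}
0\le p_1\le\dots\le p_N\le1,\qquad p_{d_k}\le a_k\ \text{ for all }k.
\end{equation}
For each unrequested file $n$, the server simulates an additional user that requests it and has selection probability $p_n$. All groups $G_n$ are then nonempty. Following \cite{YMA}, we fix a \textit{leader} $u_n\in G_n$ in each. The sets $S$, $T$ and $E$ below range over sets of real and simulated users.

The first step makes the users within a group symmetric. Choose $e_k\in[0,1]$ with
\begin{equation}\label{split}
1-a_k=(1-p_{d_k})(1-e_k).
\end{equation}
The indicator that user $k$ selects a given bit has the law of the OR of two independent Bernoulli variables: a \textit{primary} mark with mean $p_{d_k}$ and a \textit{secondary} mark with mean $e_k$. The server draws these marks from their conditional law given the actual selection. Unconditionally, all marks are then independent.

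Let $W_{n,T,E}$ consist of the bits of $W_n$ that carry the primary marks of exactly the users in $T$ and the secondary marks of exactly the users in $E$. Its expected length is $\pi(T)\eta(E)F$, where
\begin{align*}
\pi(T)&=\prod_{k\in T}p_{d_k}\prod_{k\notin T}(1-p_{d_k}),\\
\eta(E)&=\prod_{k\in E}e_k\prod_{k\notin E}(1-e_k).
\end{align*}
By Chebyshev's inequality, with probability tending to one, every subfile $W_{n,T,E}$ has at least
\[
b(T,E)=\big\lfloor(1-F^{-1/3})\,\pi(T)\eta(E)F\big\rfloor
\]
bits. We trim each subfile to this length, broadcast the $o(F)$ trimmed bits uncoded, and disregard them from now on. Thus $V_k$ consists of the subfiles with $k\in T\cup E$.

For distinct $k,l\in S$, the difference $\pi(S-k)-\pi(S-l)$ is a nonnegative multiple of $p_{d_l}-p_{d_k}$. Hence
\begin{equation}\label{monotone}
d_k\le d_l\ \Longrightarrow\ b(S-k,E)\ge b(S-l,E).
\end{equation}

The second step forms the coded messages. For $J\subseteq[1:N]$, define
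\begin{equation}
Y^J_{S,E}=\mathop{\overline{\bigoplus}}_{k\in S:\,d_k\in J}W_{d_k,S-k,E}.
\end{equation}
For $n\in J$ and any $T$ disjoint from $\{u_j:j\in J,\ j\le n\}$, define
\begin{equation}\label{prefix}
X^J_{n,T,E}=\text{the first $b(T,E)$ bits of }Y^J_{T+u_n,E}.
\end{equation}
We omit the superscript when $J=[1:N]$. Other sets $J$ are needed only in the analysis.

The delivery is summarized in Algorithm \ref{Alg}. Each sum is cut to the length needed by its first leader, even when another of its terms is longer.

\begin{algorithm}[t]
\caption{Delivery Phase}\label{Alg}
\begin{algorithmic}[1]
\State Simulate a user for each unrequested file, and choose the leaders.
\State Draw the marks, trim the subfiles, and send the trimmed bits.
\For{$n=1,\dots,N$}
\For{all $E$, and all $T$ disjoint from $\{u_1,\dots,u_n\}$}
\State Send $X_{n,T,E}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

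\subsection{Delivery Rate Analysis}
The sum of $\pi(T)\eta(E)$ over all $E$ and all $T$ disjoint from $\{u_1,\dots,u_n\}$ is $\prod_{j\le n}(1-p_j)$. The broadcast $X$ of Algorithm \ref{Alg} therefore has length
\begin{equation}\label{length}
\Phi(p)F+o(F).
\end{equation}

\begin{theorem}\label{ThmMain}
Let $p$ be given by \eqref{levels}. For every $K>N$, a decentralized scheme with design constants $M_1,\dots,M_N$ achieves
\begin{equation}
R_h(\mu)=\sum_{i=1}^N\prod_{j=1}^i(1-p_j).
\end{equation}
This rate satisfies
\begin{equation}\label{Ru}
R_h(\mu)\le R_u(\mu)\triangleq\sum_{i=1}^N\prod_{j=1}^i\Big(1-\frac{M_j}{N}\Big),
\end{equation}
with strict inequality if and only if $M_1<M_i<N$ for some $i\le N$.
\end{theorem}

The proof uses two lemmas, both valid under \eqref{admissible}. The first shows that nothing is lost by cutting the sums. It applies the cancellation argument of \cite{YMA} separately at each bit position, to those groups that are still present at that position.

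\begin{lemma}\label{LemSpan}
For every $J$, all the sums $Y^J_{S,E}$ are linear functions of the words $X^J_{n,T,E}$. In particular, user $k$ can decode $W_{d_k}$ from $X$ and $V_k$.
\end{lemma}

\begin{proof}
Fix $E$, a bit position $r$, and the numbers $|S\cap G_n|$ for $n\in[1:N]$, which we call the type of $S$. For $k\in S\cap G_n$, the length $b(S-k,E)$ depends only on $n$ and the type. Let $I$ be the set of $n\in J$ for which $S\cap G_n\ne\emptyset$ and this length is at least $r$. If $I$ is empty, the sums of this type have no bit $r$. Otherwise, for every $S$ of this type, bit $r$ of $Y^J_{S,E}$ is
\[
y(S)=\bigoplus_{n\in I}\ \bigoplus_{k\in S\cap G_n}w_n(S-k),
\]
where $w_n(T)$ is bit $r$ of $W_{n,T,E}$.

Suppose first that $u_n\in S$ for some $n\in I$. Let $m\le n$ be the least index in $J$ with $u_m\in S$. By \eqref{monotone}, $b(S-u_m,E)\ge r$. So $y(S)$ is a bit of $X^J_{m,S-u_m,E}$.

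Suppose next that $S$ contains no $u_n$ with $n\in I$. Put $U=\{u_n:n\in I\}$ and $B=S\cup U$. Let $\mathcal C$ be the family of sets consisting of one element of $B\cap G_n$ for each $n\in I$. Every $B\setminus C$ with $C\in\mathcal C$ has the type of $S$, and we claim that
\begin{equation}\label{cancel}
\bigoplus_{C\in\mathcal C}y(B\setminus C)=0.
\end{equation}
A term of this sum has the form $w_n(B\setminus(C+k))$, with $n\in I$ and $k\in(B\setminus C)\cap G_n$. Exchanging $k$ with the element of $C\cap G_n$ leaves the term unchanged, and this exchange pairs off all the terms. This proves \eqref{cancel}. The choice $C=U$ contributes $y(S)$. For every other $C$, the set $B\setminus C$ meets $U$, so the first case applies to it. Thus $y(S)$ is determined.

Finally, user $k$ lacks only subfiles $W_{d_k,T,E}$ with $k\notin T\cup E$. Such a subfile is a term of $Y_{T+k,E}$, and all the other terms belong to $V_k$.
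\end{proof}

The second lemma measures how much the broadcast reveals about a selection.

\begin{lemma}\label{LemBin}
User $k$ can recover $V_k$ from its cache, $X$, and $o(F)$ additional bits, with probability tending to one, provided that
\begin{equation}\label{memory}
M_k\ge Na_k-\Phi(p)+(1-a_k)\big(1+\Phi(p_{-d_k})\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix the marks, so that $X$ and $V_k$ are linear maps of the library. The values of $V_k$ consistent with a given broadcast form an affine space of dimension
\[
r_k=\rank(X,V_k)-\rank X.
\]

We first show that $X$ has full rank. Call $W_{n,T,E}$ a pivot if $T$ is disjoint from $\{u_1,\dots,u_n\}$. The word $X_{n,T,E}$ contains the pivot $W_{n,T,E}$ in full. Each of its other terms $W_{m,T',E}$ has $u_n\in T'$, and so can be a pivot only if $m<n$. If all other subfiles are set to zero, the pivots can therefore be recovered from $X$ in the order $n=1,\dots,N$. By \eqref{length},
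\begin{equation}\label{rankX}
\rank X=\Phi(p)F+o(F).
\end{equation}

Now let $J=[1:N]-d_k$. We claim that $(X,V_k)$ is a linear function of the following data:
\begin{enumerate}
\item the vector $V_k$, of length $Na_kF+o(F)$;
\item the $(1-a_k)F+o(F)$ bits of $W_{d_k}$ outside $V_k$;
\item the words $X^J_{n,T,E}$ with $k\notin T\cup E$.
\end{enumerate}
Indeed, user $k$ contributes no term to any $Y^J_{S,E}$. So if $k\in T\cup E$, all terms of $X^J_{n,T,E}$ belong to $V_k$. Items 1 and 3 thus give all the words $X^J_{n,T,E}$, and by Lemma \ref{LemSpan} all the sums $Y^J_{S,E}$. Each $Y_{S,E}$ differs from $Y^J_{S,E}$ only by subfiles of $W_{d_k}$, which are given by items 1 and 2. This proves the claim.

User $k$ is not among the leaders $u_j$ with $j\in J$. By \eqref{split}, the length of item 3 is therefore, up to $o(F)$,
\[
(1-a_k)F\sum_{n\in J}\ \prod_{j\in J,\,j\le n}(1-p_j)=(1-a_k)\Phi(p_{-d_k})F.
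\]
Adding the three lengths and using \eqref{rankX} and \eqref{memory}, we get $r_k\le M_kF+o(F)$.

The server sends $o(F)$ further random parities of $V_k$, so that the user has at least $r_k+\sqrt F$ in all. The parity matrix is independent of the marks and the files. By the union bound, a wrong candidate for $V_k$ satisfies all the parities with probability at most $2^{-\sqrt F}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $i$ be the index chosen by user $k$ at placement, so that $a_k=p_i$ and $M_k\ge M_i$. By \eqref{order}, $i\ge\min\{k,N\}\ge d_k$. Hence \eqref{admissible} holds. By \eqref{length} and the two lemmas, it remains to check \eqref{memory}.

Since $d_k\le i$, we have $p_{-d_k}\ge p_{-i}$ entrywise, and so $\Phi(p_{-d_k})\le\Phi(p_{-i})$. Moreover,
\begin{align*}
\Phi(p)&=\sum_{j=1}^{i}P_{j-1}(1-p_j)+\sum_{j=i+1}^{N}P_j,\\
(1-p_i)\big(1+\Phi(p_{-i})\big)&=\sum_{j=1}^{i}P_{j-1}(1-p_i)+\sum_{j=i+1}^{N}P_j.
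\end{align*}
The right side of \eqref{memory} is therefore at most
\[
m_i=Np_i-\sum_{j=1}^iP_{j-1}(p_i-p_j).
\]
We have $m_1=M_1$ and, by \eqref{levels},
\[
m_{i+1}-m_i=(p_{i+1}-p_i)\Big(N-\sum_{j=0}^{i-1}P_j\Big)\le M_{i+1}-M_i.
\]
Hence $m_i\le M_i\le M_k$, and $R_h$ is achievable.

The denominators in \eqref{levels} are at most $N-1$, so
\[
p_i\ge\min\Big\{1,\ \frac{M_1}{N}+\frac{M_i-M_1}{N-1}\Big\}\ge q_i.
\]
This gives \eqref{Ru}. If $M_1<M_i<N$, then $p_i>q_i$ and the $i$th term of $R_u$ is positive, so the inequality is strict. If there is no such $i$, then $p_i=q_i$ for all $i\le N$.
\end{proof}

\begin{remark}
The same proof works when \eqref{levels} is computed from nondecreasing lower bounds on $M_1,\dots,M_N$.

Alternatively, the users may know nothing about other capacities, and know only a target rate $\rho\in(0,N-1)$. User $k$ then takes
\[
a_k=\min\Big\{1,\ \max\Big\{\frac{M_k}{N},\ \frac{M_k-1}{N-1-\rho}\Big\}\Big\},
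\]
and stores its selection uncoded if $a_k=q_k$. The rate $\rho$ is achievable whenever $\Phi(a_1,\dots,a_N)\le\rho$. To see this, choose $c\in[0,1]$ such that $p=c\,(a_1,\dots,a_N)$ has $\Phi(p)=\rho$. Then \eqref{admissible} holds, and $\Phi(p_{-d_k})\le\Phi(p_{-N})\le\rho$. So the right side of \eqref{memory} is at most $1+a_k(N-1-\rho)$, which is at most $M_k$ if $a_k>q_k$.
\end{remark}

\subsection{Optimal Delivery for Uncoded Placement}
In the placement of \cite{Wang,AYG}, user $k$ stores a uniformly random fraction $q_k$ of the bits of each file. It uses no design constants. Algorithm \ref{Alg} is an optimal delivery for it.

\begin{theorem}\label{ThmUncoded}
Consider a demand with $n$ distinct files, and let $k_1<\dots<k_n$ be the first users to request each of them.
\begin{enumerate}
\item[(a)] Under the placement of \cite{AYG}, the minimum rate for this demand is
\begin{equation}\label{perdemand}
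\Phi(q_{k_1},\dots,q_{k_n}).
\end{equation}
The minimum worst-case rate is $R_u(\mu)$.
\item[(b)] Consider any decentralized rule that stores uncoded bits, with positions drawn from an arbitrary distribution independently of the files. Suppose that, for each capacity $M$ in $\mu$, it achieves $R_u(M,\dots,M)$ when all $K$ users have capacity $M$. Then its rate for the given demand, with capacities $\mu$, is at least \eqref{perdemand}.
\end{enumerate}
\end{theorem}

Part (b) says that an uncoded rule can go below \eqref{perdemand} only by losing in some system with equal capacities.

\begin{proof}
For achievability, couple the placement with independent selection of probability $a_k=q_k$, so that the two differ in $o(F)$ bits with probability tending to one. The server broadcasts these bits. It then runs Algorithm \ref{Alg} with $p_j=q_{k_j}$ for $j\le n$ and $p_j=1$ for $j>n$. Condition \eqref{admissible} holds, so Lemma \ref{LemSpan} and \eqref{length} give \eqref{perdemand}. Since $k_j\ge j$, the maximum of \eqref{perdemand} over all demands is $R_u$.

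For the converse we use the standard successive decoding bound, as in \cite{YMA} and \cite[Lemma 2]{YMA2}. All entropies are conditioned on the random choices. Write $W^{(j)}=W_{d_{k_j}}$ and $Z^{(j)}=Z_{k_j}$, and let $h_j=H(X\mid W^{(\le j)},Z^{(\le j)})$. Fano's inequality gives
\begin{align*}
h_{j-1}&\ge H(X\mid W^{(<j)},Z^{(\le j)})\\
&\ge H(W^{(j)}\mid W^{(<j)},Z^{(\le j)})+h_j-o(F).
\end{align*}
For uncoded placement, the entropy in the last line is the expected number of bits of $W^{(j)}$ stored by none of $k_1,\dots,k_j$. Let $\alpha_M(v)$ be the probability that a user of capacity $M$ stores the library position $v$. Summing over $j$ and using the independence of the users, we obtain
\begin{equation}\label{converse}
R\ge\frac1F\sum_{j=1}^n\ \sum_{v\text{ in }W^{(j)}}\ \prod_{l=1}^j\big(1-\alpha_{M_{k_l}}(v)\big)-o(1).
\end{equation}
Setting $\alpha_M(v)=M/N$ completes (a).

For (b), apply \eqref{converse} to the system in which all capacities equal $M$. Let the first $N$ users request different files, and average over the $N$ cyclic shifts of the file indices. Put $q=M/N$ and $\psi(x)=\sum_{i=1}^N(1-x)^i$, and let $v$ be uniform over the $NF$ positions. The hypothesis gives
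\[
\mathbb E\,\psi(\alpha_M(v))\le\psi(q)+o(1).
\]
Since $\psi''\ge2$ on $[0,1]$, we have
\[
\psi(x)\ge\psi(q)+\psi'(q)(x-q)+(x-q)^2.
\]
Also $\psi'(q)\le0$, and $\mathbb E\,\alpha_M(v)\le q+o(1)$ by the capacity constraint. It follows that $\mathbb E(\alpha_M(v)-q)^2\to0$.

Now return to the capacities $\mu$. Replacing each $\alpha_{M_{k_l}}(v)$ by $q_{k_l}$ changes a product in \eqref{converse} by at most $\sum_l|\alpha_{M_{k_l}}(v)-q_{k_l}|$. By the Cauchy--Schwarz inequality, the whole bound changes by $o(1)$. This proves (b).
\end{proof}

\subsection{Small Cache Capacities}
For small caches, it can be better for all users to store sums across files. Chen, Fan and Letaief \cite{CFL} attained the cut-set bound in this way, with centralized placement and equal capacities $M\le1/K$. We extend their scheme to distinct capacities. Random subspaces take the place of their disjoint subfiles and remove the need for coordination.

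\begin{theorem}\label{ThmSmall}
Let $\Lambda=\sigma+(K-N)M_{N-1}$.
\begin{enumerate}
\item[(a)] If $\Lambda\le1$, then $R^*(\mu)=N-\sigma$. This rate is achieved by a decentralized scheme with the design constant $M_{N-1}$. If $\sigma+(K-N)M_N\le1$, no design constant is needed.
\item[(b)] If $M_N=\dots=M_K$, then
\begin{equation}\label{smallconv}
R^*(\mu)\ge N-\sigma+\frac{2(\Lambda-1)}{K(K+1)}.
\end{equation}
For such capacities, $R^*(\mu)=N-\sigma$ if and only if $\Lambda\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\gamma=M_{N-1}$ for the first assertion and $\gamma=N$ for the second. A user of capacity $M$ stores linear forms of $W_1\oplus\dots\oplus W_N$. It takes $\lfloor\min\{M,\gamma\}F\rfloor$ independent, uniformly random \textit{private} forms. It also takes, as \textit{public} forms, the first $\lfloor\min\{(M-\gamma)^+,1\}F\rfloor$ coordinates.

If some file is not requested, the server sends the requested files, at rate at most $N-1\le N-\sigma$. Otherwise, let $F'=F-\lceil\sqrt F\rceil$. Each user in $G_n$ uses $\lfloor\min\{M_n,\gamma\}F'\rfloor$ of its private forms. The users in $G_N$ also use the first $\lfloor(M_N-\gamma)^+F'\rfloor$ public forms. By \eqref{order}, the users have stored these forms, and the total number in use, counting each public form once, is at most
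\[
\big(\sigma+(K-N)\min\{M_N,\gamma\}\big)F'\le F'.
\]
They are thus linearly independent with probability at least $1-2^{F'-F}$. Extend them to a basis. In this basis, each file $W_n$ splits into a segment $W_n^{k}$ for each user $k$, a public segment, and a remainder.

Choose $u_n\in G_n$. For each $n$, the server sends all of $W_n$ except the segments $W_n^{k}$ with $k\in G_n$ and, if $n=N$, the public segment. It also sends $W_n^{k}\oplus W_n^{u_n}$ for $k\in G_n-u_n$. This takes $(1-M_n)F+o(F)$ bits for file $n$, so the rate is $N-\sigma$.

A user $k\in G_n$ receives $W_m^{k}$ for all $m\ne n$, and so obtains $W_n^{k}$ from its cache. The transmitted sums then give it the segments of the other users in $G_n$. If $n=N$, it obtains the public segment from its cache in the same way. Optimality follows from \eqref{cutset}.

(b) Consider any scheme of rate $N-\sigma+\delta$. We condition entropies on the random choices, divide them by $F$, and omit the $o(1)$ terms. Call a set $Q$ \textit{tight} for a demand if it consists of users $1,\dots,N-1$ and one user from $[N:K]$, and these $N$ users request different files. The capacities in $Q$ sum to $\sigma$. For $j\in Q$, decodability gives
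\[
H(W_{d_j}\mid X)+H(Z_j\mid X,W_{d_j})=H(Z_j\mid X)\le M_j.
\]
On the other hand,
\[
\sum_{j\in Q}H(W_{d_j}\mid X)\ge H(W_1,\dots,W_N\mid X)\ge\sigma-\delta.
\]
These two relations imply that, for every $j\in Q$,
\begin{align}
H(Z_j\mid X,W_{d_j})&\le\delta,\label{t1}\\
H\big(W_{d_j}\mid X,(W_n)_{n\ne d_j}\big)&\ge M_j-\delta.\label{t2}
\end{align}
For \eqref{t2}, we used that the other $N-1$ files have entropy at most $\sigma-M_j$ given $X$.

Order the users as $N,N+1,\dots,K,1,\dots,N-1$, and let $\mathcal P_l$ be the set of predecessors of $l$. For each $l$, choose a demand in which users $1,\dots,N-1$ request different files, as follows.
\begin{itemize}
\item If $l=N$, exactly the users in $[N:K]$ request $W_1$. Set $c_l=M_N$.
\item If $l>N$, exactly the users $l$ and $N-1$ request $W_1$, and exactly the users in $[N:K]-l$ request $W_2$. Set $c_l=M_{N-1}$.
\item If $l<N$, only user $l$ requests $W_1$, and exactly the users in $[N:K]$ request $W_2$. Set $c_l=M_l$.
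\end{itemize}
In each case, $d_l=1$, and some user of capacity $c_l$ in a tight set requests $W_1$. Every $j\in\mathcal P_l$ lies in a tight set and has $d_j\ne1$. Let $X$ be the broadcast for this demand, and let $W'=(W_2,\dots,W_N)$. By \eqref{t1} and \eqref{t2},
\begin{align*}
H(Z_l\mid Z_{\mathcal P_l},W')&\ge H(W_1\mid Z_{\mathcal P_l},W',X)\\
&\ge H(W_1\mid W',X)-\sum_{j\in\mathcal P_l}H(Z_j\mid W',X)\\
&\ge c_l-(1+|\mathcal P_l|)\delta.
\end{align*}
The left sides sum to $H(Z_1,\dots,Z_K\mid W')\le1$, and $\sum_lc_l=\Lambda$. Hence $1\ge\Lambda-\delta K(K+1)/2$, which is \eqref{smallconv}.
\end{proof}

The region in Theorem \ref{ThmSmall} shrinks as $K$ grows. The next scheme stays close to the cut-set bound for small caches and any $K$. It exchanges the roles of cache and broadcast in the code of \cite{YMA}, an idea due to Lu \textit{et al.} \cite{Lu} in demand-private caching with equal capacities. We combine it with random choice among prescribed cache contents, as in \cite{Jin}, and with layering by capacity, as in \cite{YangGunduz}.

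\begin{theorem}\label{ThmDual}
Let $\tau\in(0,1)$ and $\theta=\tau+\tau^2+\dots+\tau^N$. For every $K>N$, a decentralized scheme with the design constant $\tau$ achieves
\begin{equation}
R_d(\mu)=N-\tau\sum_{i=1}^N\min\{M_i/\theta,\,1\}.
\end{equation}
If $0<M_N<N$ and $\tau$ is chosen so that $\theta=M_N$, then
\begin{equation}\label{sandwich}
N-\sigma\le R^*(\mu)\le R_d(\mu)\le N-\frac{\sigma}{1+M_N}.
\end{equation}
\end{theorem}

\begin{proof}
Let $L\to\infty$ with $F$, subject to $2^{LN}\le\sqrt F$. Put $\Omega=[1:L]\times[1:N]$ and $t=\lceil\tau LN\rceil$. Divide each file into blocks of $\binom{LN}{t}$ bits, and send the $o(F)$ leftover bits uncoded. In a given block, index the bits of $W_n$ as $w_n(T)$, where $T$ ranges over the $t$-subsets of $\Omega$.

\textit{Placement.} User $k$ draws a uniform label $l_k\in[1:L]$. Write $\omega_{k,n}=(l_k,n)$. For each block in the first fraction $\min\{M_k/\theta,1\}$ of the blocks, the user stores
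\[
z_k(B)=\bigoplus_{n:\,\omega_{k,n}\notin B}w_n(B+\omega_{k,n}),\qquad |B|=t-1.
\]
The sum is empty, and need not be stored, if $B$ contains all of $\omega_{k,1},\dots,\omega_{k,N}$. The number of stored bits per block, divided by the block length, therefore tends to $\frac{\tau}{1-\tau}(1-\tau^N)=\theta$. So the capacity constraint is met.

\textit{Delivery.} The labels are distinct with probability at least $1-K^2/L$. Assume that they are, let $D=\{\omega_{k,d_k}:k\in[1:K]\}$, and fix $\omega_0\in D$. In each block, define
\[
x_n(S)=\bigoplus_{\omega\in S\cap D}w_n(S-\omega),\qquad|S|=t+1.
\]
For the first fraction $\min\{M_n/\theta,1\}$ of the blocks of $W_n$, the server sends the bits $x_n(S)$ with $\omega_0\in S$. There are $\binom{LN-1}{t}$ of them, which is a fraction $1-\tau+o(1)$ of a block. It sends the other blocks uncoded. The rate is thus $R_d$.

\textit{Decoding.} If $\omega_0\notin S$, then
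\[
x_n(S)=\bigoplus_{\omega\in S\cap D}x_n(S+\omega_0-\omega),
\]
because the terms whose index contains $\omega_0$ cancel in pairs. So every user can compute every $x_n(S)$ in every block.

By \eqref{order}, $M_k\ge M_{d_k}$. Hence user $k$ has stored $z_k$ for all blocks in which $W_{d_k}$ was not sent uncoded. In these blocks it uses the identity
\[
w_{d_k}(T)=\bigoplus_{\omega\in T\cap D}z_k(T-\omega)\ \oplus\!\!\bigoplus_{n:\,\omega_{k,n}\notin T}\!\!x_n(T+\omega_{k,n}).
\]
To verify it, collect the terms from file $n$ on the right. If $\omega_{k,n}\in T$, the only possible term comes from $\omega=\omega_{k,n}$ in the first sum. If $\omega_{k,n}\notin T$, the terms $w_n(T-\omega+\omega_{k,n})$ with $\omega\in T\cap D$ occur in both sums and cancel. In either case, what remains is $w_n(T)$ if $\omega_{k,n}\in D$, and zero otherwise. Since the labels are distinct, $\omega_{k,n}\in D$ exactly when $n=d_k$.

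Finally, $\theta\le\tau/(1-\tau)$ implies $\tau/\theta\ge1/(1+\theta)$. With $\theta=M_N$ and \eqref{cutset}, this gives \eqref{sandwich}.
\end{proof}

\section{Comparison with the State-of-the-Art and Numerical Results}\label{Comparison}
Assume that $M_K<N$, and let $Q_i=\prod_{j\le i}(1-q_j)$. The rate in \cite[Theorem 1]{AYG} and \cite[Theorem 1]{AYGj} is $R_c=\min\{R',R''\}$, where
\begin{align*}
R'&=\sum_{i=1}^KQ_i-(K-N)Q_K-Q_K\sum_{l=N+1}^K\frac{(l-N-1)q_l}{1-q_l},\\
R''&=\sum_{i=1}^N(1-q_i).
\end{align*}
Let $B_i$ be the number of users among $i+1,\dots,K$ that store a given bit under their placement. Then
\[
Q_i\Pr[B_i=0]=Q_K,\quad Q_i\Pr[B_i=1]=Q_K\sum_{l>i}\frac{q_l}{1-q_l}.
\]
Summed over $i>N$, these are the two terms subtracted in $R'$. Consequently,
\begin{equation}\label{gap}
R'-R_u=\sum_{i=N+1}^KQ_i\Pr[B_i\ge2].
\end{equation}
Also $R''\ge R_u$, with strict inequality if $M_1>0$. Hence
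\begin{equation}
R_h(\mu)\le R_u(\mu)\le R_c(\mu).
\end{equation}
The first inequality is strict exactly when $M_1<M_N$. If $M_1>0$, the second is strict exactly when $K\ge N+3$. Thus, for capacities in $(0,N)$, the rate of \cite{AYG} is optimal for its placement when $K\le N+2$, and in no other case.

\begin{table}[t]
\centering
\caption{Delivery rates, with $\theta=M_N$ in $R_d$}\label{Tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{cclcccc}
\hline
$N$&$K$&$\mu$&$R_c$ \cite{AYG}&$R_u$&$R_h$&$R_d$\\\hline
2&4&$(1/8,1/4,1/2,1)$&1.758&1.758&1.699&1.689\\
2&10&$(1/2,1,\dots,1)$&1.250&1.125&0.938&1.073\\
4&40&$(1/4,1/2,3/4,1,\dots,1)$&3.375&2.924&2.639&2.703\\
50&1000&$(1,\dots,1)$&49.00&31.16&31.16&25.00\\
50&1000&25 zeros, then $2,\dots,2$&49.00&40.35&35.07&33.33\\\hline
\end{tabular}
\end{table}

Table \ref{Tab} evaluates the rates for several systems, and shows that neither of $R_h$ and $R_d$ dominates the other. The first row is the example of \cite{AYG}. There $\sigma+(K-N)M_N=7/8$, so Theorem \ref{ThmSmall} gives the exact optimum $R^*=13/8=1.625$, attained without design constants.

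The gain can grow linearly with the number of files. Let all capacities equal one, and let $K\to\infty$ and then $N\to\infty$. Then $R_c/N\to1$, whereas $R_u/N\to1-1/e$ and, with $\theta=1$, $R_d/N\to1/2$.

These comparisons concern decentralized schemes for distinct capacities. Outside the region of Theorem \ref{ThmSmall}(a), schemes designed for a known number of users may achieve lower rates.

\section{Conclusions}\label{Conc}
For more users than files and large file size, we have determined the optimal delivery rate of random uncoded placement with distinct cache capacities. In the worst case, it depends only on the $N$ smallest caches. When those capacities are known at placement, are below $N$ and are not all equal, storing parities of a larger selection lowers the rate further. For small caches with $M_N=\dots=M_K$, we have found exactly when the cut-set bound $N-\sigma$ is attainable, and a decentralized scheme that knows $M_{N-1}$ attains it in all those cases.

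The optimal rate under coded placement remains open for general capacities. Our schemes also need very large files, and their performance at moderate file sizes remains to be studied.

\begin{thebibliography}{99}
\bibitem{MN1} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{MN2} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' arXiv:1301.5848.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' arXiv:1609.07817.
\bibitem{WTP} K. Wan, D. Tuninetti, and P. Piantanida, ``Novel delivery schemes for decentralized coded caching in the finite file size regime,'' arXiv:1612.01133.
\bibitem{DengDong} Y. Deng and M. Dong, ``Decentralized caching under nonuniform file popularity and size: Memory-rate tradeoff characterization,'' arXiv:2303.03182.
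\bibitem{CFL} Z. Chen, P. Fan, and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for small buffer users,'' arXiv:1407.1935.
\bibitem{TianChen} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
\bibitem{WeiUlukus} Y.-P. Wei and S. Ulukus, ``Novel decentralized coded caching through coded prefetching,'' arXiv:1806.09619.
\bibitem{Tuninetti} D. Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772.
\bibitem{Wang} S. Wang, W. Li, X. Tian, and H. Liu, ``Coded caching with heterogenous cache sizes,'' arXiv:1504.01123.
\bibitem{WangCui} Q. Wang, Y. Cui, S. Jin, J. Zou, C. Li, and H. Xiong, ``Optimization-based decentralized coded caching for files and caches with arbitrary size,'' arXiv:1905.01633.
\bibitem{AYG} M. Mohammadi Amiri, Q. Yang, and D. G\"und\"uz, ``Decentralized coded caching with distinct cache capacities,'' arXiv:1610.03792.
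\bibitem{AYGj} M. Mohammadi Amiri, Q. Yang, and D. G\"und\"uz, ``Decentralized caching and coded delivery with distinct cache capacities,'' arXiv:1611.01579.
\bibitem{Cao} D. Cao, D. Zhang, P. Chen, N. Liu, W. Kang, and D. G\"und\"uz, ``Coded caching with heterogeneous cache sizes and link qualities: The two-user case,'' arXiv:1802.02706.
\bibitem{IZY} A. M. Ibrahim, A. A. Zewail, and A. Yener, ``Benefits of coded placement for networks with heterogeneous cache sizes,'' arXiv:1811.04067.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, 1973.
\bibitem{YMA2} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' arXiv:1702.04563.
\bibitem{Lu} Q. Lu, N. Liu, W. Kang, and C. Li, ``Demand private coded caching: Small cache size,'' arXiv:2504.18242.
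\bibitem{Jin} S. Jin, Y. Cui, H. Liu, and G. Caire, ``A new order-optimal decentralized coded caching scheme with good performance in the finite file size regime,'' \emph{IEEE Trans. Commun.}, vol. 67, no. 8, 2019.
\bibitem{YangGunduz} Q. Yang and D. G\"und\"uz, ``Coded caching and content delivery with heterogeneous distortion requirements,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 6, 2018.
\end{thebibliography}

\end{document}
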